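# Estimating Volatility Contagion Faster than Root-$n$: Optimal Rates for Contagion GARCH-Itô Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the contagion GARCH-Itô model of Oh and Kim (2021) can be estimated from $n$ days with $m$ noisy prices per session. Their quasi-maximum likelihood estimator has rate $n^{-1/2}+m^{-1/4}$ and is asymptotically normal if $n=o(m^{1/2})$. We construct an estimator of the sixteen dynamic coefficients, including all contagion coefficients, with rate $n^{-1/2}m^{-5/24}+m^{-1/2+\varepsilon}$ for arbitrarily small $\varepsilon>0$. A feasible central limit theorem for all eighteen GARCH parameters holds if $n=O(m^{7/12-2\varepsilon})$. A local minimax lower bound shows that the rate $n^{-1/2}m^{-5/24}$ cannot be improved.

## 1 Introduction

When two stock markets trade at different hours, risk realized in one can enter the overnight variance of the other. Oh and Kim (2021) model this through integrated variance and signed jump variations. How weak a contagion channel can be detected depends on how fast its coefficient can be estimated.

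GARCH-Itô models are usually fitted to daily realized measures (Kim and Wang, 2016; Song et al., 2021). For the contagion model, Theorem 2 of Oh and Kim (2021) gives the rate $n^{-1/2}+m^{-1/4}$, with $\sqrt n$-normality when $n^2/m\to0$. For a related network model, Song (2026) obtains $\sqrt n$-normality when $n=o(m)$, assuming that the leading measurement errors are conditionally independent and centered. None of these rates is faster than $n^{-1/2}$.

This paper shows that $n^{-1/2}$ is not the limit. In the contagion model, the spot variance is a parametric function of the risk factors plus a multiple of a squared Brownian motion. At each zero of that Brownian motion, the parametric relation holds exactly. Heuristically, a window of length $h$ measures the spot variance with error $h^{-1/2}m^{-1/4}$, while near a zero the squared Brownian motion has size $h$. These balance at $h=m^{-1/6}$. A session has about $h^{-1/2}$ such windows, which suggests the daily precision $h^{5/4}=m^{-5/24}$.

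Our results go beyond the earlier ones in three ways. First, the intraday frequency reduces the leading statistical error. Second, the measurement error is controlled under primitive conditions that allow leverage and correlation between the markets. Third, we prove a matching lower bound.

Several ingredients are borrowed. The estimator uses pre-averaging (Jacod et al., 2009), sine kernels (Reiß, 2011), thresholding (Mancini, 2009), martingale estimating functions (Bibby and Sørensen, 1995) and self-weighting (Ling, 2007). Its limits are local-time functionals of the kind studied by Jacod (1998). The lower bound uses a Gaussian comparison in the spirit of Munk and Schmidt-Hieber (2010) and a Malliavin score as in Gobet (2001). Hoffmann (2002) found a different nonstandard rate for parameters of a latent volatility diffusion.

Section 2 recalls the model, Section 3 presents the estimator and the theorems, and Section 4 concludes. The Appendix contains the proofs.

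## 2 Contagion GARCH-Itô models

The two markets trade on disjoint closed intervals of each day. We number the sessions chronologically by $s$, so that $s$ and $s-2$ belong to the same market. Each session and each overnight period is rescaled to $[0,1]$, and log-returns are divided by the square root of its original length. Coefficients are those of the market of session $s$. With zero drift, as in their Section 3, the model of Oh and Kim (2021) reads as follows.

**Definition 1.** In session $s$, the log-price $X_s$ has continuous part $\int\sqrt{v_s}\,dB_s$ and independent compound Poisson processes of positive and negative jumps. Let $J_s^\pm(u)$ be the sums of squared positive and negative jumps up to time $u$, let $I_s(u)=\int_0^uv_s$, and let $x_s=v_s(0)$. Then
$$v_s(u)=f_s(u)+\nu(1-u)W_s(u)^2,\tag{2.1}$$
$$f_s(u)=(1-u+\gamma_Hu)x_s+\omega_Hu+\alpha_HI_s(u)+\beta_H^+J_s^+(u)+\beta_H^-J_s^-(u).\tag{2.2}$$
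The overnight return $M_s(t)$ before session $s$ starts at zero and satisfies
$$dM_s=\sqrt{a_s(t)+\alpha_LM_s(t)^2}\,dB_s',\qquad x_s=a_s(1)+\alpha_LM_s(1)^2,\tag{2.3}$$
$$a_s(t)=(1-t+\gamma_Lt)v_{s-2}(1)+\omega_Lt+\big(\alpha_CI_{s-1}+\beta_C^+J_{s-1}^++\beta_C^-J_{s-1}^-\big)(\pi(t)).\tag{2.4}$$
Here $\pi(t)$ is the elapsed fraction of session $s-1$. The processes $B_s,B_s'$ are rescaled pieces of the market's price Brownian motion, and $W_s$ is a rescaled piece of its volatility Brownian motion, restarted at zero.

We omit the argument $1$ in $I_s,J_s^\pm,M_s$. Put $R_s=(I_{s-2},J_{s-2}^+,J_{s-2}^-,M_s^2,I_{s-1},J_{s-1}^+,J_{s-1}^-)^\top$. Then
$$x_s=\omega+\gamma x_{s-2}+b^\top R_s,\tag{2.5}$$
where $\omega=\omega_L+\gamma_L\omega_H$, $\gamma=\gamma_L\gamma_H$ and $b=(\gamma_L\alpha_H,\gamma_L\beta_H^+,\gamma_L\beta_H^-,\alpha_L,\alpha_C,\beta_C^+,\beta_C^-)^\top$.

With $\mathcal Vg(u)=g(u)+\alpha_H\int_0^ue^{\alpha_H(u-t)}g(t)\,dt$, the solution of (2.1)–(2.2) is
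$$v_s=x_s\mathcal V[1-u+\gamma_Hu]+\mathcal V\big[\omega_Hu+\beta_H^+J_s^++\beta_H^-J_s^-+\nu(1-u)W_s^2\big].\tag{2.6}$$
Hence $I_s=\varrho x_s+\mu+D_s$, where $\varrho=\int_0^1e^{\alpha_H(1-u)}(1-u+\gamma_Hu)\,du$, $\mu$ is a constant, and $D_s$ is centered and independent of the past. The conditional variance $h_s^g=\varrho x_s+\mu$ therefore obeys
$$h_s^g=\omega^g+\gamma h_{s-2}^g+\varrho b^\top R_s,\qquad \omega^g=\varrho\omega+(1-\gamma)\mu.$$
This is the recursion in Theorem 1 of Oh and Kim (2021). Their target $\theta^g\in\mathbb R^{18}$ consists of the intercept $\omega^g$ and the *dynamic coefficients* $\psi=(\gamma,\varrho b)\in\mathbb R^8$ of each market.

We write $\theta$ for all coefficients in Definition 1 together with the jump intensities. For each market we estimate
$$\vartheta=(\omega,\gamma,b,\omega_H,\gamma_H,\alpha_H,\beta_H^+,\beta_H^-)\in\mathbb R^{14},$$
treating its coordinates as free. Note that $\psi$ is a smooth function of $\vartheta$.

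## 3 Estimation procedure

### 3.1 The model setup

For $s\le2n$ we observe the opening and closing prices and $Y_{s,k}=X_s(k/m)+\epsilon_{s,k}$, $0<k<m$. As in Oh and Kim (2021), overnight returns carry no measurement error. Fix $\varepsilon\in(0,1/24)$ and set
$$h=1/\lfloor m^{1/6}\rfloor,\qquad\delta=h^3,\qquad\bar\delta=m^{\varepsilon/2}\delta,\qquad K=\lceil\log^{3/2}m\rceil .$$

We measure each latent quantity twice, with nearly independent errors. Copy 1 will locate the zeros of $W_s$, and copy 2 will evaluate a moment condition there.

On $[0,1]$ let $g_0(x)=\sin\pi x$ and $g_i(x)=\sqrt2\sin(2\pi ix)$ for $i=1,2$, extended by zero. For $r=0,1,2,3$ put
$$\bar Y_{i,r}(t)=\sum_k g_i\Big(\frac{k/m-t}{\delta}\Big)(Y_{s,k+4}-Y_{s,k}),$$
summing over $k\equiv r\pmod4$ with $t<k/m<(k+4)/m<t+\delta$. On each *block* $[t,t+\delta)$ with $t\in\delta\mathbb Z$, define for $i=1,2$
$$\hat v_s^{(i)}=\delta^{-1}\Pi\,\mathbf 1\{|\Pi|\le\bar\delta\},\qquad\Pi=\bar Y_{i,2i-2}(t)\,\bar Y_{i,2i-1}(t),$$
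and let $\hat I_s^{(i)}(u)=\int_0^u\hat v_s^{(i)}$.

For the jumps, let $\kappa_i(x)=\int g_i(t)g_i(t+x)\,dt$, $i=1,2$. These functions are even, and direct integration gives $\int_0^1\kappa_i=0$ and $\int_0^1\kappa_i^2=1/6+5/(16\pi^2i^2)$. Thus $\int\kappa_1(\kappa_1-\kappa_2)>0$, so there is a constant $c_*$ for which $k_1=\kappa_1$ and $k_2=(1-c_*)\kappa_1+c_*\kappa_2$ are orthogonal. Define
$$\mathcal J_{i,r}^\pm(u)=\frac1\delta\int_0^{u\wedge(1-\delta)}\bar Y_{i,r}(t)^2\,\mathbf 1\{\pm\bar Y_{0,0}(t)>\bar\delta^{1/2}\}\,dt,$$
$$\hat J_s^{(1)\pm}=\mathcal J_{1,0}^\pm,\qquad\hat J_s^{(2)\pm}=(1-c_*)\mathcal J_{1,2}^\pm+c_*\mathcal J_{2,2}^\pm .$$

Substituting copy $i$ into $R_s$ gives $\hat R_s^{(i)}$. Let $\hat x_s^{(i)}(\vartheta)=\sum_{k=0}^{K-1}\gamma^k(\omega+b^\top\hat R_{s-2k}^{(i)})$. Substituting $\hat x_s^{(i)}(\vartheta)$ and copy $i$ into (2.2) gives $\hat f_s^{(i)}(u;\vartheta)$.

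### 3.2 Estimation of GARCH parameters

For $1\le j\le1/(10h)$, put $u_j=5jh$. *Group* $j$ consists of the five *windows* $[u_j+ph,u_j+(p+1)h]$, $p=0,\dots,4$. With $i(0)=1$ and $i(p)=2$ for $p\ge1$, define
$$\hat A_{sjp}(\vartheta)=\frac1{h^2}\int_{u_j+ph}^{u_j+(p+1)h}\frac{\hat v_s^{(i(p))}(u)-\hat f_s^{(i(p))}(u;\vartheta)}{1-u}\,du,\qquad\hat z_{sj}=-h\nabla_\vartheta\hat A_{sj0}.$$
Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $A=(A_0,\dots,A_4)$ put
$$Q(A)=A_1A_4+4A_2A_4-5A_2A_3,\qquad F(A)=\phi(A_0)\,Q(A)\,\phi\big(\sqrt h\,Q(A)\big).$$
The form $Q$ has conditional mean zero along a squared Brownian motion, whatever $\nu$ is. It contains no squares, so independent measurement errors do not bias it.

To handle heavy tails we use the weights
$$\chi_s=e^{-\Gamma_s},\qquad\Gamma_s=\sum_{k=0}^{s-3}e^{-\sqrt k}|M_{s-k}|.$$
Let $\operatorname{av}$ denote the average over the sessions of the given market with $2\log^3m\le s\le2n$. The estimating function is
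$$S(\vartheta)=\operatorname{av}\Big(\chi_sh^{1/2}\sum_j\hat z_{sj}F(\hat A_{sj})\Big).$$
We select a root in three steps.

1. Let $\check x_s$ and $\check v_s$ be the means of $\hat v_s^{(1)}$ over $[0,h]$ and $[1-h,1]$. With weights $\chi_s$, regress $\check x_s$ on $(1,\check x_{s-2},\hat R_s^{(1)})$ and $\check v_s$ on $(1,\check x_s,\hat I_s^{(1)},\hat J_s^{(1)+},\hat J_s^{(1)-})$. The fourteen coefficients estimate $\vartheta$.
2. Compute $S$ from every $\lfloor m^{1/10}\rfloor$-th price, with $m'=m/\lfloor m^{1/10}\rfloor$ in place of $m$. Take the root nearest to the estimate of step 1.
3. Compute $S$ from all prices. Let $\hat\vartheta$ be the root nearest to the estimate of step 2.

If there is no root, keep the previous value. Set
$$\hat\psi=\psi(\hat\vartheta),\qquad\hat\mu=\frac{\operatorname{av}\big(\chi_s\{\hat I_s^{(1)}-\hat\varrho\,\hat x_s^{(1)}(\hat\vartheta)\}\big)}{\operatorname{av}(\chi_s)},\qquad\hat\omega^g=\hat\varrho\hat\omega+(1-\hat\gamma)\hat\mu .$$
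Doing this for both markets defines $\hat\theta^g$.

For standard errors, evaluate at $\hat\vartheta$
$$\hat{\mathbf H}=-h\nabla S,\qquad\hat\Omega=\operatorname{av}\Big(\chi_s^2h^{1/2}\sum_j\hat z_{sj}\hat z_{sj}^\top F(\hat A_{sj})^2\Big),\qquad\hat D_s=\hat I_s^{(1)}-\hat\varrho\,\hat x_s^{(1)}-\hat\mu .$$
Let $\hat\Sigma$ be block diagonal, with the following two blocks for each market:
$$(1-\hat\gamma)^2\,\frac{\operatorname{av}(\chi_s^2\hat D_s^2)}{\operatorname{av}(\chi_s)^2},\qquad\nabla\psi\,\hat{\mathbf H}^{-1}\hat\Omega\,\hat{\mathbf H}^{-\top}\nabla\psi^\top .$$

**Assumption 1.**

(a) In both markets, $\omega_H,\omega_L,\gamma_H,\gamma_L,\alpha_H,\nu$ and the jump intensities are positive. The other coefficients are nonnegative.

(b) The four Brownian motions form a Brownian motion with an arbitrary constant correlation matrix, independent of the jumps. Jump sizes have moments of all orders.

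(c) The initial values $x_1,x_2$ are positive and adapted, and $\sup_sEx_s^2<\infty$.

(d) The noise variables are independent of each other and of the latent processes. They are identically distributed within each market, centered, and have moments of all orders.

(e) $m\to\infty$ and $n\ge\log^4m$.

**Remark 1.** The moment bound in (c) follows from Assumption 1(c) of Oh and Kim (2021). They assume error bounds for the realized measures. We instead assume regular sampling, (b) and (d). The laws of the noise and of the jump sizes are unknown, and jumps may be arbitrarily small.

Let $\mathbf N$ be the diagonal matrix with entries $n^{1/2}$ for the two intercepts and $n^{1/2}m^{5/24}$ for the sixteen dynamic coefficients.

**Theorem 1.** *Under Assumption 1,*
$$\hat\theta^g-\theta^g=\mathbf N^{-1}Z_{n,m}+o_p(m^{-1/2+\varepsilon}),\qquad Z_{n,m}\xrightarrow{d}N(0,\Sigma),\qquad\hat\Sigma\xrightarrow{p}\Sigma,$$
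*where $\Sigma$ is positive definite. In particular, for each market,*
$$\hat\psi-\psi=O_p\big(n^{-1/2}m^{-5/24}+m^{-1/2+\varepsilon}\big),\qquad\hat\omega^g-\omega^g=O_p\big(n^{-1/2}+m^{-1/2+\varepsilon}\big).$$
*If $n=O(m^{7/12-2\varepsilon})$, then*
$$\hat\Sigma^{-1/2}\mathbf N(\hat\theta^g-\theta^g)\xrightarrow{d}N(0,\mathrm{Id}_{18}).$$
*The same holds along sequences $\theta_m\to\theta$ for which $\theta$ and all $\theta_m$ satisfy Assumption 1 with a common bound in (c).*

**Remark 2.** For the dynamic coefficients, both terms of the rate $n^{-1/2}+m^{-1/4}$ improve by a power of $m$. Since $7/12-2\varepsilon>1/2$, the restriction $n^2/m\to0$ is also relaxed. The intercepts are $\sqrt n$-normal whenever $n=O(m^{1-2\varepsilon})$. The gain relies on the intraday equation (2.1), of which the quasi-likelihood uses only the daily conditional mean.

### 3.3 Hypothesis tests and a lower bound

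Theorem 1 yields Wald tests. These cover the null hypothesis of a zero contagion coefficient, because the estimator is unconstrained. In the range of the central limit theorem, they detect coefficients of larger order than $n^{-1/2}m^{-5/24}$. Coefficients of smaller order cannot be detected in general.

**Theorem 2.** *Let Assumption 1 hold at $\theta$, with independent Brownian motions, nondegenerate Gaussian noise and constant $x_1,x_2$. Let $\theta'$ be obtained by increasing any of $\gamma_H,\alpha_C,\beta_C^+,\beta_C^-$, in either market, by at most*
$$\tau=o(n^{-1/2}m^{-5/24}).$$
*Then the total variation distance between the laws of the data under $\theta$ and $\theta'$ tends to zero. The same holds if instead a jump intensity is changed by $o(n^{-1/2})$.*

**Remark 3.** Suppose all coefficients are positive. Increasing $\gamma_H$ by $\tau$ changes each coordinate of $\psi$ by a positive multiple of $\tau$. So no estimator of any dynamic coefficient has error $o_p(n^{-1/2}m^{-5/24})$ uniformly near $\theta$, since it would give a consistent test of $\theta$ against some such $\theta'$. Likewise, $\omega^g$ is affine and increasing in the intensities, so its rate $n^{-1/2}$ is optimal. The rates of Theorem 1 are therefore locally minimax for $\log^4m\le n=O(m^{7/12-2\varepsilon})$ wherever (c) holds locally uniformly. By Minkowski's inequality, this is so when $\gamma_L,\alpha_L,\alpha_C$ are small, for example.

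## 4 Conclusions

The dynamic coefficients of the contagion GARCH-Itô model can be estimated at rate $n^{-1/2}m^{-5/24}$, and no faster. The intercepts have the ordinary rate $n^{-1/2}$. We do not claim that the remainder $m^{-1/2+\varepsilon}$ is optimal, so the minimax rate for the dynamic coefficients remains open when $n$ is of order $m^{7/12}$ or larger. The results are asymptotic, and we have not studied finite-sample performance.

## References

Bibby, B. M. and Sørensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. *Bernoulli*, 1:17–39.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7:899–912.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications*, 97:147–170.

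Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Annales de l'Institut Henri Poincaré (B)*, 34:505–544.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 119:2249–2276.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics*, 194:220–230.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. *Journal of Econometrics*, 140:849–873.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scandinavian Journal of Statistics*, 36:270–296.

Munk, A. and Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. arXiv:1002.3045.

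Oh, M. and Kim, D. (2021). Effect of the U.S.–China trade war on stock markets: a financial contagion perspective. arXiv:2111.09655.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics*, 39:772–802.

Song, X. (2026). Network realized GARCH–Itô models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y., and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics*, 222:393–410.

## A Proofs

Below, $C,c>0$ and $\rho<1$ are generic constants, $m$ is large, and $\vartheta_0$ is the true value. A bound containing $m^{o(1)}$ holds with $m^c$ for every $c>0$. We often drop the session index.

### A.1 Proof of Theorem 1

We first build a copy of the latent system that is close to the original and makes the leading measurement errors conditionally independent. We then analyze $S$ in that system.

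**Stability.** By (2.4) and (2.6),
$$a_s(t)=p_1(t)x_{s-1}+p_2(t)x_{s-2}+\zeta_s(t),$$
where $p_1,p_2\ge0$ are deterministic and Lipschitz. The term $\zeta_s\ge c$ has all moments and depends only on the jumps and on weighted integrals of $W^2$ in sessions $s-1$ and $s-2$. Also $v_s\ge c$ for $s\ge3$. Since $EM_s^2=\int_0^1e^{\alpha_L(1-t)}Ea_s(t)\,dt$,
$$Ex_s=c_0+c_1Ex_{s-1}+c_2Ex_{s-2},\qquad c_k=p_k(1)+\alpha_L\int_0^1e^{\alpha_L(1-t)}p_k(t)\,dt\quad(k=1,2).$$
The coefficients are nonnegative and have period two, and $c_0>0$. Boundedness of $Ex_s$ therefore forces the homogeneous recursion to be exponentially stable. In particular $\gamma\le c_2<1$.

For nonnegative numbers, the Euclidean triangle inequality gives
$$\Big(\sqrt{\textstyle\sum_kp_kx_k}-\sqrt{\textstyle\sum_kp_k\tilde x_k}\Big)^2\le\sum_kp_k\big(\sqrt{x_k}-\sqrt{\tilde x_k}\big)^2.\tag{A.1}$$
For two solutions with the same drivers, let $\Delta_s=E(\sqrt{x_s}-\sqrt{\tilde x_s})^2$. Itô's isometry, (A.1) and Gronwall's lemma give $\Delta_s\le c_1\Delta_{s-1}+c_2\Delta_{s-2}$. Hence solutions started in the remote past converge. The limit is a causal function of the i.i.d. daily drivers, so it is stationary and ergodic from day to day. It satisfies $Ex_s^2<\infty$ by Fatou's lemma.

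**Resampling.** Call a session *separated* if its jump times are more than $2\delta$ from each other and from $0$ and $1$. This fails with probability $O(\delta)$. Call a block *clean* if it is more than $\delta$ from every jump time. The *cells* are the clean blocks and, in separated sessions, the intervals $[T-\delta,T]$ and $[T,T+\delta]$ at each jump time $T$. Their interiors are disjoint.

Each cell carries two kernels: the rescaled $g_1,g_2$ on a block, and the relevant halves of $k_i((\cdot-T)/\delta)$, $i=1,2$, at a jump. They are orthogonal and have integral zero. Let $\varphi_1,\varphi_2$ be their $L^2$-normalizations and put $G_i=\int\varphi_i\,dB_s$.

Let $\mathbf B$ be the four-dimensional Brownian motion and $\mathbf r$ the vector of its correlations with $B_s$. With fresh independent standard normal variables $\tilde G_i$, define on each cell
$$\tilde{\mathbf B}(u)=\mathbf B(u)+\mathbf r\sum_{i=1}^2(\tilde G_i-G_i)\int_0^u\varphi_i,$$
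and let $\tilde{\mathbf B}=\mathbf B$ elsewhere. The two paths agree at all cell endpoints. By Gaussian regression, given the jumps, $\tilde{\mathbf B}$ has the law of $\mathbf B$ and is independent of all the $G_i$.

Extend the drivers to negative times. From now on, tildes denote the stationary solution driven by $\tilde{\mathbf B}$ and the same jumps, with $\tilde\Gamma_s$ summed over all $k\ge0$. Put
$$\Lambda_s=|\Gamma_s-\tilde\Gamma_s|+\sum_{k=0}^{2K}\Big(\big|\sqrt{x_{s-k}}-\sqrt{\tilde x_{s-k}}\big|+|M_{s-k}-\tilde M_{s-k}|\Big).$$
We also multiply $\chi_s$ by $\mathbf 1\{x_1+x_2\le m\}$. This changes the estimators only on an event of probability $O(m^{-2})$.

**Lemma 1.** *Uniformly in $s\ge2\log^3m$:*

(a) *$E\Lambda_s^2\le CK^2\delta^2$.*

(b) *$E[\tilde\chi_s\tilde x_{s-k}^q]\le C_qe^{2q\sqrt k}$ for all $q\ge1$ and $k\ge0$. The same holds without tildes for $k\le2K$.*

**Proof of Lemma 1.** Consider (a). Let $w$ be bounded and deterministic. The integral of $w(W^2-\tilde W^2)$ over a cell is $O(\delta^{3/2})$ in every $L^q$, and it is centered given the jumps and the past. Burkholder's inequality gives
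$$\sup_u\Big|\int_0^uw(W^2-\tilde W^2)\Big|=O(\delta)\quad\text{in every }L^q.\tag{A.2}$$
So $\sup_t|\zeta_s^{1/2}-\tilde\zeta_s^{1/2}|=O(\delta)$ in $L^2$.

Condition on the jumps. Partition the overnight period with mesh $O(\delta)$, using all jump times and cell endpoints but no interior point of a cell. Let $\sigma=(a_s+\alpha_LM^2)^{1/2}$. Between partition points,
$$d\sigma=\alpha_LM\,dB'+\frac{\dot a_s+\alpha_La_s}{2\sigma}\,dt.$$
A step of length $\Delta t$ from $t$ therefore has the Milstein expansion
$$M(t+\Delta t)-M(t)=\sigma(t)\Delta B'+\tfrac12\alpha_LM(t)\{(\Delta B')^2-\Delta t\}+r .$$
Here $r$ is centered given the past and $Er^2\le V\delta^2\Delta t$, where $V$ is a function of the jumps with $EV\le C$ by Assumption 1(c). The same expansion holds for $\tilde M$, with the same increment $\Delta B'$.

Thus, for any $e>0$, the function $d(t)=E(M(t)-\tilde M(t))^2$ satisfies
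$$d(t+\Delta t)\le(1+C_e\delta\Delta t)\,d(t)+(1+e)\Delta t\,E(\sigma(t)-\tilde\sigma(t))^2+C_eV\delta^2\Delta t.$$
Apply (A.1) and the discrete Gronwall lemma, and then integrate over the jumps. For any $e'>0$ and large $m$ we obtain
$$\Delta_s\le(c_1+e')\Delta_{s-1}+(c_2+e')\Delta_{s-2}+C_{e'}\delta^2 .$$
This recursion is stable for small $e'$. Hence $\Delta_s+E(M_s-\tilde M_s)^2\le C(\delta^2+\rho^s)$. For $s\ge2\log^3m$, the initial terms and the tail of $\tilde\Gamma_s$ are smaller than any power of $1/m$, which proves (a).

Consider (b). The pathwise recursion
$$x_s=p_1(1)x_{s-1}+p_2(1)x_{s-2}+\zeta_s(1)+\alpha_LM_s^2$$
is stable, and $M_{s-k}^2\le e^{2\sqrt k}\Gamma_s^2$. Hence
$$x_{s-k}\le C\sum_{i\ge0}\rho^i\big\{\zeta_{s-k-i}(1)+e^{2\sqrt{k+i}}\Gamma_s^2\big\},$$
apart from an initial term $C\rho^{s-k}m\le C$ in the original system. Since $\chi_s\Gamma_s^{2q}$ is bounded, (b) follows. ∎

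Let $\mathcal E_s$ be the event that $x_1+x_2\le m$, sessions $s-2K,\dots,s$ are separated, and $\Lambda_s\le\sqrt\delta$. Then
$$P(\mathcal E_s^c)\le CK^2\delta.\tag{A.3}$$

For variables attached to these sessions, write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\Xi Y$ with $E[\chi_s\Xi^q]=O(m)$ for every $q$, uniformly in all indices. For the resampled system use $\tilde\chi_s$. On $\mathcal E_s$ the two weights are comparable, so bounds for both systems can be combined there.

By Hölder's inequality, $\prec$ is preserved under products, maxima of polynomially many terms, and averages over intervals of length at least $\delta$. For every $c$ and $k$ we have $\mathbf 1\{\Xi>m^c\}\prec m^{-k}$, and we call such events *negligible*. In particular, $X\prec Y$ and $EY^2\le m^C$ imply
$$E\chi_s|X|\le m^{o(1)}EY+O(m^{-k})\quad\text{for every }k.$$

By Lemma 1(b) and (2.6), the quantities $\sup v$, $\sup|W|$, $M^2$, $J^\pm$ and the number of jumps are all $\prec1$. We bound martingales and noise sums by Burkholder's inequality, conditionally on the opening of the session and on its jumps.

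**Ideal measurements.** Let $\bar\epsilon_{i,r}$ be the noise part of $\bar Y_{i,r}$. On a clean block with left endpoint $t$, put $\xi_r=\delta^{-1/2}\bar\epsilon_{i,r}(t)$ and
$$\eta^{(i)}=\big(\tilde v(t)^{1/2}G_i+\xi_{2i-2}\big)\big(\tilde v(t)^{1/2}G_i+\xi_{2i-1}\big)-\tilde v(t).$$
Set $\eta^{(i)}=0$ on the other blocks.

For a jump of size $L$ at time $T$ in a separated session, put
$$\eta_T^{(i)}=2L\Big\{\int k_i\Big(\frac{u-T}\delta\Big)\sigma^*(u)\,dB_s(u)+N^{(i)}\Big\},$$
where $\sigma^{*}$ is $\tilde v^{1/2}$ frozen at the left endpoint of each cell. The noise terms are $N^{(1)}=N_{1,0}$ and $N^{(2)}=(1-c_*)N_{1,2}+c_*N_{2,2}$, with
$$N_{i,r}=\frac1\delta\int g_i\Big(\frac{T-t}\delta\Big)\bar\epsilon_{i,r}(t)\,dt.$$
In other sessions set $\eta_T^{(i)}=0$.

The *elementary errors* are the variables $\delta\eta^{(i)}$, one per block and copy, and the $\eta_T^{(i)}$. Distinct errors use distinct $G_i$ and distinct noise variables. Hence:

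> **(P)** Given the resampled system, the elementary errors are independent and centered.

Summation by parts and $m\delta^2=1+O(h)$ give $\operatorname{Var}\xi_r=\varsigma_i+O(h)$, where $\varsigma_i=4\operatorname{Var}(\epsilon)\int\dot g_i^2$. So on a clean block, the conditional variance of $\eta^{(i)}$ is
$$\mathsf v_i(\tilde v(t))+O_\prec(h),\qquad\mathsf v_i(v)=2v^2+2\varsigma_iv+\varsigma_i^2.\tag{A.4}$$

The ideal measurements are $\tilde v+\eta^{(i)}$ and $J^\pm(u)+\sum_{T\le u,\,\pm L>0}\eta_T^{(i)}$. A superscript $\circ$ marks statistics computed from them, $\tilde M$ and $\tilde\chi$. To $x_s^\circ$ we add the tail $\sum_{k\ge K}\gamma^k(\omega+b^\top\tilde R_{s-2k})$. By Lemma 1(b), this tail and its derivatives are $\prec m^{-k}$ for every $k$.

Finally, let $y_j=\tilde W(u_j)/\sqrt h$ and $w_j=(1+y_j^2)^{-1}$. Let $\iota_j$ indicate a jump within $2\delta$ of group $j$. It is independent of $y_j$, and $E\iota_j=O(h)$.

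**Lemma 2.** (a) *The variables $\hat I$, $\hat J^\pm$ and the window means of $\hat v$ are $\prec1$. Uniformly near $\vartheta_0$, $\hat A_j$ and its first two derivatives are $\prec1/h$.*

(b) *On $\mathcal E_s$, for both copies and sessions $s-2K,\dots,s$,*
$$\hat I(u)-I^\circ(u)\prec\bar\delta+\Lambda_s,\qquad\hat J^\pm(u)-J^{\pm\circ}(u)\prec\bar\delta+\Lambda_s+\mathbf 1\{\text{jump in }(u,u+\delta)\}.$$

(c) *On $\mathcal E_s$, at $\vartheta_0$,*
$$|\hat A_j-A_j^\circ|+|\hat z_j-z_j^\circ|\prec h^{-1}\big\{\Lambda_s+\bar\delta(1+|y_j|+\iota_j/h)\big\}.$$

**Proof of Lemma 2.** The step function defining $\bar Y_{i,r}$ is uniformly within $O(\delta)$ of the rescaled $g_i$. The noise part has $O(1/\delta)$ coefficients of size $O(\delta)$. Thus the part of $\bar Y_{i,r}(t)$ not due to jumps is $\prec\sqrt\delta$, and exceeding a threshold on a jump-free interval is negligible. Each jump affects $O(1)$ blocks, on which $\delta|\hat v|\le\bar\delta$, and contributes $O_\prec(1)$ to $\hat J^\pm$. This proves (a).

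Take a clean block with left endpoint $t$. Let $\eta'$ be $\eta$ with $v$ in place of $\tilde v$. Outside a negligible event,
$$\hat v-v^\circ(u)=[\Pi/\delta-v(t)-\eta']+[v(t)+\eta'-\tilde v(t)-\eta]+[\tilde v(t)-\tilde v(u)].$$
The middle bracket is $\prec\Lambda_s+\delta$, by (2.6), (A.2) and $W(t)=\tilde W(t)$.

On the block, $v(u)-v(t)\prec\sqrt\delta|W(t)|+\delta$, and its conditional mean at time $t$ is $\prec\delta$. The same holds for $\tilde v$. The two factors of $\Pi$ have independent noises, so Itô's isometry shows that $\Pi/\delta$ has conditional mean $v(t)+O_\prec(\delta)$. Consequently, up to $O_\prec(\delta)$, the block means of the first and third brackets are martingale differences of size $\prec\sqrt\delta|W(t)|+\delta$.

Summing over at most $1/\delta$ blocks, and adding $O_\prec(\bar\delta)$ for the unclean ones, gives the bound for $\hat I$. A window has $h^{-2}$ blocks, on which $W\prec\sqrt h(1+|y_j|)$. Summing over these gives
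$$\int_{\text{window}}\frac{\hat v-v^\circ}{1-u}\,du\prec h\{\Lambda_s+\delta(1+|y_j|)\}+\bar\delta\iota_j.\tag{A.5}$$

Now take a jump $(T,L)$ and $t\in(T-\delta,T)$, and evaluate the kernels at $(T-t)/\delta$. If $\mathbf 1\{\pm\bar Y_{0,0}(t)>\bar\delta^{1/2}\}\ne\mathbf 1\{\pm L>0\}$, then $Lg_0\prec\bar\delta^{1/2}$. Since $|g_i|\le Cg_0$, this implies $\bar Y_{i,r}(t)^2\prec\bar\delta$. So we may replace the first indicator by the second, at cost $O_\prec(\bar\delta)$. Moreover,
$$\bar Y_{i,r}(t)^2=L^2g_i^2+2Lg_i\Big\{\int g_i\Big(\frac{u-t}\delta\Big)\sqrt v\,dB_s+\bar\epsilon_{i,r}(t)\Big\}+O_\prec(\delta).$$
By the stochastic Fubini theorem, the average over $t$ is
$$L^2+2L\Big\{\int\kappa_i\Big(\frac{u-T}\delta\Big)\sqrt v\,dB_s+N_{i,r}\Big\}+O_\prec(\delta).$$
Freezing $v$ on the two cells and then replacing it by $\tilde v$ costs $O_\prec(\delta+\Lambda_s)$. This proves (b). Part (c) follows from (b) and (A.5), because $\hat f$ and $\nabla\hat f$ are affine in the measurements with summable coefficients. ∎

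We drop tildes when only the resampled system is involved. At $\vartheta_0$,
$$A_j^\circ=A_j^*+O_\prec(h^{1/2}),\qquad A_{jp}^*:=\frac1{h^2}\int_{\text{window }p}\Big(\nu W^2+\frac{\eta^{(i(p))}}{1-u}\Big)du,\tag{A.6}$$
because $f^\circ-f\prec\sqrt\delta$ by (P). Also $A_{jp}^*=\nu y_j^2+O_\prec(1+|y_j|)$. This gives the localization
$$A=A_j^*+O_\prec(1+|y_j|)\ \text{ and }\ |A_0|\le1\quad\Longrightarrow\quad y_j\prec1,\quad A\prec1,\quad1\prec w_j.\tag{A.7}$$

For $j'\ge j$ we have $E[w_{j'}\mid W(u),\,u\le u_j]\le C(1+j'-j)^{-1/2}$. Expanding powers therefore shows that $\mathcal L=h^{1/2}\sum_jw_j$ has bounded moments of all orders.

We next record the identity behind $Q$. Let $W'$ be a standard Brownian motion and $A_p=\int_{p-1}^p(y+W'_t)^2\,dt$ for $p=1,\dots,4$. For $t<t'$,
$$E\big[(y+W'_t)^2(y+W'_{t'})^2\big]=y^4+y^2(5t+t')+2t^2+tt'.$$
So the means of $A_1A_4$, $A_2A_4$ and $A_2A_3$ equal $y^4+1/6$ plus $6y^2+9/4$, $11y^2+39/4$ and $10y^2+33/4$, respectively. With $\ell=\sum_p\partial_pQ=A_1-A_2-5A_3+5A_4$, it follows that
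$$EQ(\nu A)=0,\qquad E\ell(\nu A)=4\nu\qquad\text{for every }y.\tag{A.8}$$

Let $\Psi(A)=\phi'(A_0)Q(A)+\phi(A_0)\ell(A)$. Let $z(u)=\nabla_\vartheta f_s(u)/(1-u)$, where $x_s$ is regarded as the function $\sum_{k\ge0}\gamma^k(\omega+b^\top R_{s-2k})$ of $\vartheta$.

**Lemma 3.** *Let $\Phi$ be continuous, of polynomial growth, and zero for $|A_0|>1$. For $k=1,2$, the average of $T_s=\chi_s^kh^{1/2}\sum_jz(u_j)z(u_j)^\top\Phi(A_j^*)$ converges in probability to*
$$\langle\Phi\rangle_k=\frac15\int_0^{1/2}E\Big[\chi_s^kz(u)z(u)^\top\int_{\mathbb R}\Phi(A^{y,u})\,dy\ \Big|\ W(u)=0\Big]\frac{du}{\sqrt{2\pi u}}.$$
*Here $A_p^{y,u}=\nu\int_p^{p+1}(y+W'_t)^2dt+\mathsf v_{i(p)}(v(u))^{1/2}N_p/(1-u)$, where $W'$ and the standard normal variables $N_p$ are independent of each other and of everything else. The matrices $\mathbf H=\langle\Psi\rangle_1$ and $\Omega=\langle\phi(A_0)^2Q^2\rangle_2$ are positive definite.*

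**Proof of Lemma 3.** Let $o_j$ be one plus the oscillation of $W/\sqrt h$ on group $j$, plus the absolute values of the five error integrals in $A_j^*$. If $|A_{j0}^*|\le1$, then $|y_j|\le Co_j$. So the $j$th summand is at most $w_j\Xi_j$, with $\Xi_j=C|z(u_j)|^2o_j^C$.

Given the jumps and the path up to $u_j$, each moment of $\Xi_j$ is bounded by a polynomial in $x_s$, $|\nabla x_s|$, $J_s^\pm$ and $\sup_{u\le u_j}|W|$. By Hölder's inequality,
$$|T_s|^2\le\chi_s^2\,\mathcal L^{3/2}\Big(h^{1/2}\sum_jw_j\Xi_j^4\Big)^{1/2}.$$
Lemma 1(b) now gives $E|T_s|^2\le C$. By orthogonality of martingale differences, we may replace $T_s$ in the average by its conditional mean at the opening of the session. With expectations conditional on the opening, that mean is
$$\chi_s^k\,h\sum_j\int\frac{e^{-hy^2/(2u_j)}}{\sqrt{2\pi u_j}}\,E\big[z(u_j)z(u_j)^\top\Phi(A_j^*)\mid y_j=y\big]\,dy.$$

The integrand is dominated by $u_j^{-1/2}(1+y^2)^{-1}$ times a polynomial in $x_s$ and $|\nabla x_s|$. Fix $y$ and let $u_j\to u$. The conditioned path converges to a Brownian bridge, and almost surely there is no jump at $u$. By (P), (A.4) and Lyapunov's theorem, $A_j^*$ converges in law to $A^{y,u}$, jointly with $z(u_j)$. Dominated convergence shows that the conditional mean converges in $L^1$ to a fixed function of $(\chi_s,x_s,\nabla x_s)$. The ergodic theorem gives the stated limit.

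By (A.8) and the Markov property, averaging $\Psi(A^{y,u})$ over $W'$ and the $N_p$ gives $4\nu E\phi(A_0^{y,u})>0$. The corresponding mean of $\phi^2Q^2$ is also positive. So it suffices to show that no nonzero linear combination of $z(u)$ vanishes almost surely, given $W(u)=0$, for almost all $u$.

First, $(1,x_{s-2},R_s)$ is linearly independent. Given the close of session $s-1$, $M_s^2$ is nondegenerate, because a martingale with diffusion coefficient bounded below is unbounded. Given the opening of any session, $(1,I,J^+,J^-)$ is linearly independent, because $\nu$ and the intensities are positive. Working backwards in time removes all coordinates of $R_s$ from a linear relation. Finally, $x_s$ is not constant, by (2.5) and $b\ne0$.

A linear combination of $(1-u)z(u)$ has the form
$$(1-u+\gamma_Hu)\,d_1^\top\nabla x_s+u(d_2+d_3x_s)+d_4I(u)+d_5J^+(u)+d_6J^-(u),$$
where this gradient is in $(\omega,\gamma,b)$. Suppose it vanishes. Given the jumps, $I(u)$ is nondegenerate under the bridge, so $d_4=0$. Then $d_5=d_6=0$. Two values of $u$ give $d_2+d_3x_s=0$ and $d_1^\top\nabla x_s=0$, so $d_2=d_3=0$. Since $\nabla x_s-\gamma\nabla x_{s-2}=(1,x_{s-2},R_s)$, stationarity gives $d_1=0$. ∎

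**Lemma 4.** *Let $r_m=m^{-1/6-1/100}$.*

(a) *Uniformly on $|\vartheta-\vartheta_0|\le3r_m$, we have $-h\nabla S(\vartheta)\xrightarrow{p}\mathbf H$ and $\hat\Omega(\vartheta)\xrightarrow{p}\Omega$.*

(b) *$S(\vartheta_0)=n^{-1/2}h^{1/4}Z+O_p(m^{o(1)}\bar\delta/h)$, where $Z\xrightarrow{d}N(0,\Omega)$. Jointly, $\sqrt n\operatorname{av}(\tilde\chi_s\tilde D_s)\xrightarrow{d}N(0,E\tilde\chi_s^2\,E\tilde D_s^2)$. The four limits for the two markets are independent.*

**Proof of Lemma 4.** Consider (a). We have $|F|\le h^{-1/2}$ and $|\nabla F(A)|\le C(h^{-1/2}+|A|)$. By Lemma 2(a), the unweighted session terms of $h\nabla S$ and $\hat\Omega$ are $\prec h^{-3/2}$. By (A.3), their restrictions to $\mathcal E_s^c$ contribute $o(1)$ in mean. The same is true for $T_s$.

On $\mathcal E_s$, Lemma 2 and (A.6) give, uniformly on the ball,
$$\hat A_j(\vartheta)-A_j^*\prec m^{-1/100}(1+|y_j|),\qquad h\nabla\hat A_{jp}(\vartheta)+z(u_j)\prec h+\iota_j,\qquad h\nabla\hat z_j\prec h.$$
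By (A.7), the last factor of $F$ equals one wherever it matters, outside a negligible event. The session terms thus differ from those of Lemma 3, with $\Phi=\Psi$ and $\Phi=\phi^2Q^2$, by
$$\chi_s\,O_\prec\Big(h^{1/2}\sum_jw_j(m^{-1/100}+\iota_j)\Big).$$
This has mean $o(1)$, which proves (a).

Consider (b). We proceed in three steps.

*Step 1: passage to ideal measurements.* The unweighted session terms of $S$ and $S^\circ$ are $\prec1/h$. By (A.3), $\mathcal E_s^c$ contributes at most $m^{o(1)}\delta/h$ in mean. On $\mathcal E_s$, Lemma 2(c), (A.7) and the mean value theorem bound the difference of the weighted terms by
$$\chi_s\,O_\prec\Big(h^{-1}\cdot h^{1/2}\sum_jw_j(\Lambda_s+\bar\delta+\bar\delta\iota_j/h)\Big).$$
Since $E[\mathcal L\Lambda_s]\le CK\delta$, its mean is at most $m^{o(1)}\bar\delta/h$.

We may also remove the last factor of $F$ in $S^\circ$, by (A.7). What remains is $\operatorname{av}(S_s'+S_s'')$, where
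$$S_s'=\chi_sh^{1/2}\sum_jz_j^\circ\phi(A_{j0}^\circ)\,Q(A_j^*),\qquad S_s''=\chi_sh^{1/2}\sum_jz_j^\circ\phi(A_{j0}^\circ)\,\{Q(A_j^\circ)-Q(A_j^*)\}.$$

*Step 2: the term $S_s''$.* Let $\mathcal H$ be generated by the resampled system and the errors of copy 1. The factors $\chi_sz_j^\circ\phi(A_{j0}^\circ)$ are $\mathcal H$-measurable. By (P), the $S_s''$ are $2K$-dependent given $\mathcal H$. By (A.6) and (A.7), $E|S_s''|^2\le m^{o(1)}h$. Therefore
$$\operatorname{av}\big(S_s''-E[S_s''\mid\mathcal H]\big)=O_p\big(m^{o(1)}\sqrt{h/n}\big)=o_p(n^{-1/2}h^{1/4}).$$

For an elementary error $e$ of copy 2, let $d_e\in\mathbb R^4$ be its vector of coefficients in $(A_{j1}^\circ,\dots,A_{j4}^\circ)$. In $A_j^*$ each error enters at most one coordinate, and $Q$ has no squares. So (P) gives
$$E[Q(A_j^\circ)-Q(A_j^*)\mid\mathcal H]=\sum_e\operatorname{Var}(e\mid\mathcal H)\,Q(d_e).$$
Three kinds of error contribute.

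- *Errors before window 1, including those of earlier sessions.* The entries of $d_e$ are $O(1/h)$ and differ from each other by $O(1)$. Since $Q(1,1,1,1)=0$, we have $Q(d_e)=O(1/h)$. The variances sum to $O_\prec(\delta)$, so the contribution is $\prec h^2$.
- *Jumps in windows 1 to 4.* These contribute $\prec h^{-2}\delta\iota_j=h\iota_j$.
- *Blocks in window $p\ge1$.* The entries of $(1-u_j)d_e$ are zero before $p$, equal to $h^{-2}+O(1/h)$ at $p$, and equal to $-\alpha_H/h+O(1)$ after $p$. Hence
$$Q(d_e)=-\frac{\alpha_H}{h^3(1-u_j)^2}\big(\mathbf 1\{p=1\}-\mathbf 1\{p=2\}\big)+O(h^{-2}).$$
By (A.4), each variance equals $\delta^2\{\mathsf v_2(v(u_j))+O_\prec(h(1+|y_j|)+\iota_j)\}$. Each window has $h^{-2}$ blocks, and the leading terms of windows 1 and 2 cancel. The contribution is $\prec h^2(1+|y_j|)+h\iota_j$.

With (A.7), this yields $E\big|E[S_s''\mid\mathcal H]\big|\le m^{o(1)}h^2=m^{o(1)}\delta/h$.

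*Step 3: the martingale limit.* Order the sessions of both markets chronologically. At each opening, reveal the session's jumps, its variables $G_1$, and its noise on residues $0$ and $1$. Then reveal the resampled path and the block errors of copy 2 in steps ending at the times $u_j+h$. Take one further step of length $5h$, and a last step to the close.

The variable
$$\xi_{sj}=n^{-1/2}h^{1/4}\chi_sz_j^\circ\phi(A_{j0}^\circ)Q(A_j^*)$$
is a martingale difference for the step starting at $u_j+h$. Indeed, its first factors are known at that time, the errors in $Q(A_j^*)$ average out by (P), and then (A.8) applies.

The argument for (a) gives $\sum\xi_{sj}\xi_{sj}^\top\xrightarrow{p}\Omega$ for each market. Also $\sum E|\xi_{sj}|^q\le Cn^{1-q/2}h^{q/4-1}m\to0$ for large $q$.

Write $n^{-1/2}\chi_sD_s$ as the sum of its martingale increments on the same steps. By Burkholder's inequality their fourth moments sum to $O(1/n)$. The sum of their squares over one market converges in probability to $E\chi_s^2\,ED_s^2$, because the increments of $D_s$ are independent of the past at the opening. By (2.6), the increment of $D_s$ on a step of length $5h$ is $\prec\sqrt h$. So the cross variation with the $\xi_{sj}$ has absolute mean at most $m^{o(1)}h^{1/4}\to0$. Different markets use different steps, so their cross variations vanish.

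A martingale difference array with $E\max\xi^2\to0$, whose sum of squares converges in probability to a constant, is asymptotically centered normal with that variance (Hall and Heyde, 1980, Theorem 3.2 and the subsequent remarks). The Cramér–Wold device completes the proof, since each average has $n(1+o(1))$ terms. ∎

**Proof of Theorem 1.** Suppose a starting value lies within $o_p(r_m)$ of $\vartheta_0$. By Lemma 4, the map $\vartheta\mapsto\vartheta+h\mathbf H^{-1}S(\vartheta)$ has Lipschitz constant $o_p(1)$ on the ball of radius $3r_m$, and it moves the center by $o_p(r_m)$. With probability tending to one, $S$ therefore has exactly one root in the ball. This root is within $o_p(r_m)$ of $\vartheta_0$, so it is the root nearest to the starting value. It satisfies
$$\hat\vartheta-\vartheta_0=(\mathbf H+o_p(1))^{-1}hS(\vartheta_0)=n^{-1/2}h^{5/4}\{\mathbf H^{-1}Z+o_p(1)\}+O_p(m^{o(1)}\bar\delta).\tag{A.9}$$

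We now check the starting values. The regressions of step 1 hold exactly for the latent variables, by (2.5) and by (2.1)–(2.2) at $u=1$. Their weighted Gram matrices converge by the ergodic theorem. The limits are nonsingular by the linear independence shown in Lemma 3.

If the first and last windows contain no jump, then $v(u)-v(0)\prec h$ on $[0,h]$ and $v(u)-v(1)\prec h$ on $[1-h,1]$. Such a jump has probability $O(h)$, and the window means of $\eta^{(1)}$ are $\prec h$. By Lemma 2(a), Lemma 2(b) and (A.3), each weighted cross product in the regressions differs from its resampled latent version by at most $m^{o(1)}h$ in mean.

So step 1 has error $O_p(m^{-1/6+o(1)})$. This is $o_p(r_{m'})$, since $r_{m'}\asymp m^{-0.159}$. Nothing above requires $m$ to be an integer, so (A.9) applies with $m'$. Step 2 then has error $O_p(m^{-3/16})=o_p(r_m)$. Hence (A.9) holds for the final estimator.

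We have $h^{5/4}\sim m^{-5/24}$ and $m^{o(1)}\bar\delta=o(m^{-1/2+\varepsilon})$. The delta method gives the expansion of $\hat\psi$, with covariance $\nabla\psi\,\mathbf H^{-1}\Omega\mathbf H^{-1}\nabla\psi^\top$. This is positive definite because $\varrho>0$, so that $\nabla\psi$ has rank eight.

In $\hat\mu$, replacing $\hat\vartheta$ by $\vartheta_0$ costs $O_p(m^{o(1)}|\hat\vartheta-\vartheta_0|)$. Passing to ideal measurements costs $O_p(m^{o(1)}\bar\delta)$, by Lemma 2 and (A.3). The ideal errors average to $O_p(m^{o(1)}\sqrt{\delta/n})$, by (P). Thus
$$\hat\omega^g-\omega^g=(1-\gamma)\frac{\operatorname{av}(\tilde\chi_s\tilde D_s)}{E\tilde\chi_s}+o_p(n^{-1/2})+o_p(m^{-1/2+\varepsilon}).$$
Lemma 4(b) gives the joint limit. The same replacements, the ergodic theorem and Lemma 4(a) give $\hat\Sigma\xrightarrow{p}\Sigma$.

Finally, let $\theta_m\to\theta$. The coefficients $c_1,c_2$ are continuous in $\theta$, so all constants above are uniform in $m$. The stationary solutions are uniformly approximated by solutions started a fixed number of sessions earlier. These are continuous in probability in $\theta$, if different intensities are coupled by thinning. The weighted variables to which we applied the ergodic theorem, including the conditional means in Lemma 3, are uniformly integrable by Lemma 1(b). They therefore converge in $L^1$ to the same limits as at $\theta$, and the rest of the proof is unchanged. ∎

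### A.2 Proof of Theorem 2

Here $h=m^{-1/6}$ and $\|\cdot\|$ is the norm of $L^2[0,1]$. We write $d_H$ for the Hellinger distance. The idea is to hide a change in $f_s$ by adding a small drift to $W_s$.

**Lemma 5.** *Let $e$ be an affine function on $[0,1]$ with $|e|,|\dot e|\le d\le h$. There is a process $U$, adapted to $W$, with $U(0)=0$ and bounded derivative, such that $r=e+\nu(1-u)(2WU+U^2)$ satisfies*
$$E\|\dot U\|^2\le Cd^2h^{-5/2},\qquad E\|r\|^2\le Cd^2h^{1/2}.$$

**Proof of Lemma 5.** Put
$$\lambda(u)=\max(1-u,\sqrt h),\qquad q=\lambda W^2+h,\qquad G=-\frac{eW}{2\nu q},\qquad U(u)=\frac1h\int_{u-h}^uG,$$
with $G=0$ at negative times. Let $o=1+\sup_t|W(t)-W(u)|/\sqrt h$, where $t$ ranges over $[(u-h)^+,u]$, and let $\Xi=o^3(1+|W(u)|)$.

The function $ew/(\lambda w^2+h)$ has $w$-derivative at most $d/(\lambda w^2+h)$ in absolute value. Its time derivative is at most $2d|w|h^{-1/2}/(\lambda w^2+h)$. For $w$ between $W(t)$ and $W(u)$, we have $q(u)\le Co^2\{\lambda(t)w^2+h\}$. Changing first the time and then $w$, we obtain
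$$|G(t)-G(u)|\le Cd\,\Xi\sqrt h/q(u),\qquad|G(t)|\le Cd\,o/\sqrt{\lambda(u)q(u)}.$$
Since $\dot U(u)=\{G(u)-G(u-h)\}/h$, it follows that
$$\dot U^2\le Cd^2\Xi^2h^{-3}(h/q),\qquad|\lambda W(U-G)|\le Cd\,\Xi\sqrt{h/q},\qquad\lambda U^2\le Cd\,\Xi\,h/q,$$
where the last bound uses $d\le h$.

The quantity $e+2\nu(1-u)WG$ equals $eh/q$ for $u\le1-\sqrt h$, and it is at most $d$ in absolute value otherwise. Thus
$$r^2\le Cd^2\big(\Xi^2h/q+\mathbf 1\{u>1-\sqrt h\}\big).$$
The bridge representation gives $E[\Xi^2\mid W(u)=w]\le C(1+|w|/\sqrt u)^8$. The Gaussian density absorbs this factor, so
$$E[\Xi^2h/q]\le\frac C{\sqrt u}\int\frac{h\,dw}{\lambda w^2+h}\le C\sqrt{\frac h{u(1-u)}}.$$
Integration over $u$ proves both bounds. ∎

**Lemma 6.** (a) *Given the jumps, the Kullback–Leibler divergence between the laws of a session's observed returns under two variance paths $v,v'\ge c$ is at most $C\sqrt m\,\|v-v'\|^2$.*

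(b) *For deterministic bounded $a,a'\ge c$, the laws of $M(1)$ in (2.3) satisfy $d_H\le C\sup|a-a'|$.*

**Proof of Lemma 6.** Consider (a). After subtracting the jumps, the $m$ returns are centered Gaussian with covariance $V+\operatorname{Var}(\epsilon)T$. Here $V$ is diagonal with entries $\int_{(k-1)/m}^{k/m}v$, and $T$ is the Laplacian of a path with $m$ vertices. Its eigenvalues are $4\sin^2(\pi j/2m)$, $0\le j<m$, and its unit eigenvectors have squared entries at most $2/m$.

Both covariances dominate $V_0=(c/m)\mathrm{Id}+\operatorname{Var}(\epsilon)T$, and
$$(V_0^{-2})_{kk}\le Cm\sum_j(1+j^2/m)^{-2}\le Cm^{3/2}.$$
The symmetrized divergence is at most
$$\operatorname{tr}\big[\{V_0^{-1}(V-V')\}^2\big]\le\sum_k(V-V')_{kk}^2\,(V_0^{-2})_{kk}\le C\sqrt m\,\|v-v'\|^2 .$$

Consider (b). Let $d=\sup|a-a'|$. For $\lambda\in[0,1]$, let $M$ solve $dM=\sigma\,dB$ with $\sigma(t,x,\lambda)=\{a+\lambda(a'-a)+\alpha_Lx^2\}^{1/2}$. Then $1/\sigma$, $\sigma_x$ and $\sigma_{xx}$ are bounded by $C$, while $\sigma_\lambda$ and $\sigma_{x\lambda}$ are bounded by $Cd$.

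Let $Y$ solve $dY=\sigma_xY\,dB$, $Y_0=1$. Both $\sup Y$ and $\sup Y^{-1}$ have bounded moments. Variation of constants gives
$$\partial_\lambda M(1)=Y_1\Theta,\qquad\Theta=\int_0^1Y^{-1}\sigma_\lambda\,(dB-\sigma_x\,dt).$$
Let $\mathcal D$ be the Malliavin derivative in the adapted direction $k=Y/\sigma$. Then $\mathcal DM(t)=tY_t$, and
$$\mathcal D\log Y_u=\int_0^u\sigma_{xx}tY\,(dB-\sigma_x\,dt)+\int_0^u\sigma_xk\,dt,$$
$$\mathcal D\Theta=\int_0^1Y^{-1}(\sigma_{x\lambda}tY-\sigma_\lambda\mathcal D\log Y)(dB-\sigma_x\,dt)+\int_0^1Y^{-1}\sigma_\lambda(k-\sigma_{xx}tY)\,dt.$$
So $\Upsilon=\Theta\int_0^1k\,dB-\mathcal D\Theta$ satisfies $E\Upsilon^2\le Cd^2$. For smooth $g$ with bounded derivatives, Malliavin duality gives
$$\partial_\lambda Eg(M(1))=E[\Theta\,\mathcal Dg(M(1))]=E[g(M(1))\Upsilon].$$

Take a finite smooth partition of unity $\{g_i\}$ and put $p_i=Eg_i(M(1))$. The Cauchy–Schwarz inequality gives $\sum_i(\partial_\lambda p_i)^2/p_i\le E\Upsilon^2$. Hence $\sum_i(\sqrt{p_i(1)}-\sqrt{p_i(0)})^2\le Cd^2$. Taking the supremum over partitions proves (b). ∎

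**Proof of Theorem 2.** We define two laws $P,P'$ for the data, the jumps and the paths $W_s$. Under $P$ they follow the model with parameter $\theta$.

Primed variables are computed from (2.1), (2.2), (2.4) and the second equation of (2.3), using $\theta'$, the same jumps and overnight returns, and $W_s+U_s$ in place of $W_s$. To define $U_s$, put
$$e_s(u)=(1-u+\gamma_H'u)x_s'-(1-u+\gamma_Hu)x_s,\qquad d_s=\sup|e_s|+|\dot e_s|\le C(|x_s'-x_s|+\tau x_s).$$
These are known at the opening. Let $s^*$ be the first session with $d_s>h$. Take $U_s$ from Lemma 5 for $s<s^*$, and $U_s=0$ for $s\ge s^*$.

Under $P'$, use Girsanov's theorem to make $W_s+U_s$ a Brownian motion given the past, and generate the returns from $v_s'$ and $a_s'$. The data then have the law of the model with parameter $\theta'$.

With $r_s$ as in Lemma 5, we have $v_s'-v_s=\mathcal Vr_s$. Hence $|I_s'-I_s|\le\|v_s'-v_s\|\le C\|r_s\|$. Also $v_s'(1)-v_s(1)=e_s(1)+\alpha_H(I_s'-I_s)$. By (2.4),
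$$|x_s'-x_s|\le\gamma'|x_{s-2}'-x_{s-2}|+C(\|r_{s-1}\|+\|r_{s-2}\|)+C\tau(x_{s-2}+I_{s-1}+J_{s-1}^++J_{s-1}^-).$$
A constant multiple of the right side also bounds $\sup|a_s'-a_s|$.

Let $b_s$ be the $L^2(P)$-norm of $(x_s'-x_s)\mathbf 1\{s\le s^*\}$. Then $b_1=b_2=0$, and Lemma 5 gives
$$b_s\le\gamma'b_{s-2}+Ch^{1/4}(b_{s-1}+b_{s-2})+C\tau.$$
Since $\gamma'\to\gamma<1$, we get $b_s\le C\tau$. Consequently $E[d_s^2\mathbf 1\{s\le s^*\}]\le C\tau^2$, and
$$P(s^*\le2n)\le Cn\tau^2/h^2\to0.$$

Reveal the overnight returns and the sessions alternately. For a session $s<s^*$, Girsanov's theorem and Lemmas 5 and 6(a) bound the conditional divergence, and hence the conditional $d_H^2$, by
$$Cd_s^2\big(h^{-5/2}+\sqrt m\,h^{1/2}\big)\le Cd_s^2h^{-5/2}.$$
For an overnight return, Lemma 6(b) gives the bound $C\sup|a_s'-a_s|^2$. The sum of all conditional squared Hellinger distances is therefore
$$O_P(n\tau^2h^{-5/2})=O_P(n\tau^2m^{5/12})=o_P(1).$$

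We finish with the classical Hellinger-process argument. Let $Z_k$ be the likelihood ratio after $k$ steps and $\Pi_k$ the product of the first $k$ conditional affinities. Then $\Pi_k$ is predictable, and $\sqrt{Z_k}/\Pi_k$ is a $P$-martingale with mean one. Fix $c\in(0,1)$ and stop it just before $\Pi_k$ falls below $1-c$. The stopped martingale has variance at most $(1-c)^{-2}-1$, and the probability of stopping tends to zero. As $c$ is arbitrary, the final likelihood ratio $Z$ tends to one in probability. So the total variation distance $E_P(1-Z)^+$ tends to zero, and the same holds for the marginal laws of the data.

If only an intensity changes, the conditional law of the data given the jump times is unchanged. The divergence between the laws of the jump times is at most $Cn$ times the squared change, which tends to zero. ∎
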